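# One Coordinate Suffices: A Short Proof of the Margin Bounds for Learning from Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The IMMAX algorithms of Cortes, Mao, Mohri and Zhong (2025) rest on a generalization bound with a separate confidence margin for each class. Its multi-class proof uses a scalar contraction lemma and two applications of a vector contraction lemma, which in turn depends on Khintchine's inequality. We give a one-page proof of both the binary and the multi-class bound whose only external ingredient is McDiarmid's inequality. The key step chooses between two hypotheses by reading a single Rademacher sign, the one at the label where their scores differ most. The proof also lowers the multi-class coefficient from $4\sqrt{2c}$ to $4$, where $c$ is the number of classes. We show that $4$ is optimal for every $c\ge2$.

## 1. Introduction

When some classes are much rarer than others, there is little reason to demand the same margin from all of them. Cao et al. (2019) developed this idea for the balanced loss. Cortes et al. (2025) treated the zero-one loss and arbitrary hypothesis sets. Their main result bounds the error by an empirical class-imbalanced margin loss plus a class-sensitive Rademacher complexity. It is their Theorem 3.5 for two classes and their Theorem E.3 for $c$ classes.

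The multi-class coefficient $4\sqrt{2c}$ of that result reappears in work on class-wise disparity (Zhu et al., 2026, Lemma 1) and on deferral (Cortes et al., 2026, Theorem 4.1). Proofs of such bounds start from the Rademacher bound for the loss class (Koltchinskii and Panchenko, 2002; Bartlett and Mendelson, 2002). The difficulty is to pass from losses to scores, and the available tools fall into three groups.

**Scalar contraction.** The lemma of Ledoux and Talagrand (1991) removes a Lipschitz function of one real variable. Meir and Zhang (2003) gave a short proof that replaces one summand at a time; see also Mohri et al. (2018, Lemma 5.7). This is enough for two classes. With more classes, it leaves a maximum over the competing labels.

**Vector contraction.** Maurer (2016) and Cortes et al. (2016) extended the lemma to functions that are Lipschitz in the Euclidean norm. The extension compares that norm with a Rademacher sum through Khintchine's inequality, whose best constant is due to Szarek (1976). Cortes et al. (2025) apply scalar contraction, split the margin into two terms, and apply vector contraction to each.

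**Other methods.** Cortes et al. (2016) also give a contraction lemma for a mixed $(\infty,2)$-norm. Foster and Rakhlin (2019) treat sup-norm Lipschitz losses by chaining and fat-shattering dimensions. Their bound involves a different quantity, the worst-case complexity of a single coordinate.

**Our contributions.** We measure differences of scores in the sup-norm. This norm is attained at one coordinate, so one sign detects it and no moment inequality is needed.

Section 3 states a general bound based on this observation. Section 4 obtains both margin theorems from it by substitution and shows that their coefficients are optimal. Section 5 compares the argument with earlier proofs and says which ideas it borrows. Appendix A contains the whole proof of the margin bounds.

## 2. Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$, and let $S=(z_1,\dots,z_m)\sim\mathcal D^m$ with $z_i=(x_i,y_i)$. Fix a nonempty hypothesis set $\mathcal H$ and a number $\rho_y>0$ for each label $y$. All variables $\sigma_i$ and $\epsilon_{ij}$ are uniform signs, independent of each other and of $S$.

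As usual, functions and suprema are taken to be measurable. Scores need not be bounded, and complexities take values in $[0,+\infty]$.

**Binary classification.** Here $\mathcal Y=\{-1,+1\}$, and $h\colon\mathcal X\to\mathbb R$ predicts $+1$ exactly when $h(x)\ge0$. The margin and the empirical class-sensitive complexity are
$$
\mu_h(x,y)=yh(x),\qquad
\widehat{\mathfrak R}^{\rho}_S(\mathcal H)=\frac1m\,\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_{i=1}^m\sigma_i\frac{h(x_i)}{\rho_{y_i}}.
$$

**Multi-class classification.** Here $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$. A hypothesis $h\colon\mathcal X\times\mathcal Y\to\mathbb R$ predicts the label of largest score, and ties go to the largest index. The corresponding quantities are
$$
\mu_h(x,y)=h(x,y)-\max_{j\ne y}h(x,j),\qquad
\widehat{\mathfrak R}^{\rho}_S(\mathcal H)=\frac1m\,\mathbb E_\epsilon\sup_{h\in\mathcal H}\sum_{i=1}^m\sum_{j=1}^c\epsilon_{ij}\frac{h(x_i,j)}{\rho_{y_i}}.
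$$

**Losses.** In both settings, let $\mathfrak R^\rho_m(\mathcal H)=\mathbb E_S\,\widehat{\mathfrak R}^\rho_S(\mathcal H)$, and let $\mathcal R(h)$ be the probability that $h$ misclassifies. The class-imbalanced margin loss of Cortes et al. (2025) is
$$
\mathsf L_\rho(h,x,y)=\Phi\big(\mu_h(x,y)/\rho_y\big),\qquad \Phi(v)=\min\{1,\max\{0,1-v\}\}.
$$
Its average over $S$ is written $\widehat{\mathcal R}^\rho_S(h)$. A misclassified point has margin at most $0$, so $\mathsf L_\rho$ dominates the zero-one loss.

**Concentration.** Throughout, $\delta\in(0,1)$ and
$$
t_\delta=\sqrt{\frac{\log(1/\delta)}{2m}}.
$$
We use the inequality of McDiarmid (1989) in the following form. If changing one point of $S$ always changes $F(S)$ by at most $b/m$, then $F(S)\le\mathbb EF+b\,t_\delta$ with probability at least $1-\delta$.

## 3. Theoretical Analysis of Sup-Norm Lipschitz Losses

The argument needs only that the loss is bounded and is controlled by the largest change in a score. We state it in that form, so that one proof covers both settings.

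**Theorem 3.1 (Bound for sup-norm Lipschitz losses).** *Let $f_h\colon\mathcal Z\to[0,1]$ and $u_h\colon\mathcal Z\to\mathbb R^d$, for $h\in\mathcal H$, satisfy*
$$
f_g(z)-f_{g'}(z)\le\|u_g(z)-u_{g'}(z)\|_\infty\qquad\text{for all } g,g'\in\mathcal H,\ z\in\mathcal Z. \tag{1}
$$
*With $\epsilon_i=(\epsilon_{i1},\dots,\epsilon_{id})$, define*
$$
G(S)=\sup_{h}\Big\{\mathbb Ef_h-\frac1m\sum_{i=1}^m f_h(z_i)\Big\},\qquad
U(S)=\frac1m\,\mathbb E_\epsilon\sup_h\sum_{i=1}^m\epsilon_i\cdot u_h(z_i).
$$
*Then each of the two events*
$$
G(S)\le2\,\mathbb EU+t_\delta,\qquad G(S)\le2\,U(S)+3t_\delta
$$
*has probability at least $1-\delta$.*

Appendix A.1 gives the proof. Its main step takes two hypotheses, finds the coordinate where their vectors $u$ differ most, and lets the sign of that coordinate choose between them. The other signs are independent of this choice and contribute zero on average. This is why no factor depending on $d$ appears.

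## 4. Guarantees for Imbalanced Classification

### 4.1. Margin Bounds

**Theorem 4.1 (Margin bound for binary and multi-class classification).** *Let $\kappa=2$ in the binary setting and $\kappa=4$ in the multi-class setting. Each of the following statements has probability at least $1-\delta$:*
$$
\begin{aligned}
\forall h\in\mathcal H,\quad \mathcal R(h)&\le\widehat{\mathcal R}^\rho_S(h)+\kappa\,\mathfrak R^\rho_m(\mathcal H)+\sqrt{\frac{\log(1/\delta)}{2m}},\\
\forall h\in\mathcal H,\quad \mathcal R(h)&\le\widehat{\mathcal R}^\rho_S(h)+\kappa\,\widehat{\mathfrak R}^\rho_S(\mathcal H)+3\sqrt{\frac{\log(1/\delta)}{2m}}.
\end{aligned}
$$

The proof, in Appendix A.2, consists of checking (1). Theorems 3.5 and E.3 of Cortes et al. (2025) follow at once. They are the same statements with $4\sqrt{2c}$ in place of $4$, and with $\log(2/\delta)$ in the second line.

### 4.2. Optimality of the Coefficients

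**Proposition 4.2 (Lower bound).** *In either setting, for all $\rho$ and $m$, there are a distribution and a finite set $\mathcal H$ with the following property. Almost surely, $\widehat{\mathfrak R}^\rho_S(\mathcal H)\le1/\kappa$, and some $h\in\mathcal H$ has $\widehat{\mathcal R}^\rho_S(h)=0$ and $\mathcal R(h)\ge1-1/m$.*

Appendix B gives the construction. Letting $m\to\infty$ shows that neither line of Theorem 4.1 holds with a smaller constant in place of $\kappa$.

## 5. Comparison with Earlier Proofs

The published multi-class proof is not the shortest one that existing results allow. The loss $\mathsf L_\rho$ is $\sqrt2$-Lipschitz in the Euclidean norm as a function of $h(x,\cdot)/\rho_y$. One can therefore follow the textbook Rademacher bound (Mohri et al., 2018, Theorem 3.3) with a single application of Maurer's inequality. With Szarek's constant, this already gives the coefficient $4$. For a common margin, Cortes et al. (2016, Theorem 1) likewise have a coefficient independent of $c$.

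This is the simplest earlier route we know, so we compare with it as well. The table counts the work inside the cited results.

| | Cortes et al. (2025) | Textbook bound and Maurer | Appendix A |
|---|---|---|---|
| Khintchine's inequality | sharp form | sharp form | not used |
| Contraction steps | three | one | one |
| Symmetrization | second sample and swapping | second sample and swapping | one identity |
| Concentration for the empirical bound | twice, with a union bound | twice, with a union bound | once |
| Coefficient | $4\sqrt{2c}$ | $4$ | $4$ |

The main saving is the first row: with Khintchine's inequality gone, the multi-class proof is no longer than the binary one.

Several ingredients are borrowed. Replacing one summand at a time and comparing two hypotheses is the method of Meir and Zhang (2003), which Maurer (2016) also follows. Our selection rule is a constructive form of the folklore inequality $\|v\|_\infty\le\mathbb E|\epsilon\cdot v|$, used at the point where Maurer uses Khintchine's inequality. The symmetrization identity is the classical argument with the second sample integrated out.

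## 6. Discussion

**Cost-sensitive losses.** Cortes et al. (2026) use the loss
$$
\max_j\, w(x,y,j)\,\Phi\big((h(x,y)-h(x,j))/\rho_y\big),
$$
with costs $w\in[0,1]$. Each term satisfies (1) with $u_h(x,y)=2h(x,\cdot)/\rho_y$, and hence so does the maximum. Theorem 3.1 therefore also proves their Theorem 4.1, with coefficient $4$.

**$\mathcal H$-consistency.** The other guarantee of Cortes et al. (2025, Theorems 3.3 and 5.3) also has a short proof. It requires that at every point, every label $y$ can be given margin at least $\rho_y$ by some hypothesis. Their completeness assumption implies this in the binary setting. In the multi-class setting, completeness must be read as a condition on the whole score vector, because the statement fails under the coordinate-wise reading. Appendix C gives the proof and a counterexample. The margin bounds need no such assumption.

## 7. Conclusion

The class-imbalanced margin bounds follow from a choice between two hypotheses, an identity for the deviation, and McDiarmid's inequality. One argument covers any number of classes and gives the optimal coefficient of the complexity term.

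## A. Margin Bounds: Proofs

### A.1. Proof of Theorem 3.1

Let $B(S)=\frac1m\,\mathbb E_\sigma\sup_h\sum_i\sigma_if_h(z_i)$.

**Step 1: $B(S)\le U(S)$ for every $S$.** We replace the summand $\sigma_if_h(z_i)$ by $\epsilon_i\cdot u_h(z_i)$ for $i=1,\dots,m$ in turn, and show that the expected supremum never decreases.

At stage $i$, condition on the signs in the other summands, and call the total of those summands $A(h)$. Dropping the index $i$ and the argument $z_i$, we must show
$$
\mathbb E_\sigma\sup_h\{A(h)+\sigma f_h\}\le\mathbb E_\epsilon\sup_h\{A(h)+\epsilon\cdot u_h\}. \tag{2}
$$

Given $g,g'\in\mathcal H$, choose a coordinate $j$ and a sign $s$ with $s(u_g-u_{g'})_j=\|u_g-u_{g'}\|_\infty$. In the supremum on the right of (2), take $h=g$ if $\epsilon_j=s$ and $h=g'$ otherwise. The other coordinates of $\epsilon$ are independent of this choice, so their terms have mean zero. The right side of (2) is therefore at least
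$$
\frac{A(g)+A(g')+s(u_g-u_{g'})_j}{2}\ \ge\ \frac{A(g)+f_g}{2}+\frac{A(g')-f_{g'}}{2},
$$
where the inequality is (1). The supremum of the last expression over $g$ and $g'$ is the left side of (2).

**Step 2: $\mathbb EG\le2\,\mathbb EB$.** Fix $\sigma$ and put $W_h=\sum_i\sigma_if_h(z_i)$. Let $\mathbb E_+$ integrate out the points $z_i$ with $\sigma_i=+1$, and let $\mathbb E_-$ integrate out those with $\sigma_i=-1$. Term by term,
$$
\sum_i\big(\mathbb Ef_h-f_h(z_i)\big)=\mathbb E_+[W_h]+\mathbb E_-[-W_h].
$$
Hence $mG(S)\le\mathbb E_+\sup_hW_h+\mathbb E_-\sup_h(-W_h)$. Averaged over $S$ and $\sigma$, each term on the right equals $m\,\mathbb EB$.

**Step 3: concentration.** Since $f_h$ takes values in $[0,1]$, changing one sample point changes each of $G$ and $B$ by at most $1/m$.

The function $G$ has mean at most $2\,\mathbb EU$ by Steps 1 and 2. McDiarmid's inequality with $b=1$ gives the first claim.

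The function $G-2B$ has mean at most $0$ by Step 2. McDiarmid's inequality with $b=3$, followed by Step 1, gives $G\le2B+3t_\delta\le2U+3t_\delta$ with probability at least $1-\delta$. ∎

### A.2. Proof of Theorem 4.1

Take $f_h(x,y)=\mathsf L_\rho(h,x,y)$, so that $\mathcal R(h)-\widehat{\mathcal R}^\rho_S(h)\le G(S)$ for every $h$. Since $\Phi$ is $1$-Lipschitz,
$$
f_g(x,y)-f_{g'}(x,y)\le|\mu_g(x,y)-\mu_{g'}(x,y)|/\rho_y .
$$

In the binary setting, this is (1) with $d=1$ and $u_h(x,y)=h(x)/\rho_y$.

In the multi-class setting, each of the two terms of the margin changes by at most $\|g(x,\cdot)-g'(x,\cdot)\|_\infty$. So (1) holds with $d=c$ and $u_h(x,y)=2h(x,\cdot)/\rho_y$.

In both cases $2U(S)=\kappa\,\widehat{\mathfrak R}^\rho_S(\mathcal H)$, and Theorem 3.1 gives the result. ∎

## B. Proof of Proposition 4.2

Let $x$ be uniform on a set $\mathcal X$ of $m^2$ points. The set $\mathcal H$ contains one hypothesis $h_T$ for each $T\subseteq\mathcal X$.

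In the binary setting, let the label always be $-1$, and put $h_T=-\rho_{-1}\mathbf 1_T$. Bounding each summand by its largest value gives $\widehat{\mathfrak R}^\rho_S(\mathcal H)\le\mathbb E\max\{0,-\sigma_1\}=1/2$.

In the multi-class setting, let the label always be $1$, and put
$$
h_T(x,\cdot)=\rho_1\big(\tfrac12\mathbf 1_T(x),\,-\tfrac12\mathbf 1_T(x),\,-1,\dots,-1\big).
$$
The last $c-2$ scores do not depend on $T$, so they contribute zero to the complexity. Thus $\widehat{\mathfrak R}^\rho_S(\mathcal H)\le\mathbb E\max\{0,(\epsilon_{11}-\epsilon_{12})/2\}=1/4$.

In both settings, $h_T$ has zero margin loss on $T$. By the tie-breaking rule, it misclassifies every point outside $T$. Taking $T=\{x_1,\dots,x_m\}$ gives empirical loss $0$ and error at least $1-1/m$. ∎

## C. $\mathcal H$-Consistency: Proof and Counterexample

For a loss $\ell$, define
$$
C_\ell(x)=\inf_{g\in\mathcal H}\mathbb E[\ell(g,x,y)\mid x],\qquad \Delta_\ell(h)=\mathbb E\,\ell(h,x,y)-\mathbb E\,C_\ell(x).
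$$
Thus $\Delta_\ell(h)$ is the estimation error of $h$ plus the minimizability gap. The consistency bounds of Cortes et al. (2025) read $\Delta_{0\text{-}1}\le\Delta_{\mathsf L_\rho}$.

**Proposition C.1.** *Suppose that for every $(x,y)$ some $g\in\mathcal H$ has $\mu_g(x,y)\ge\rho_y$. Then $\Delta_{0\text{-}1}(h)\le\Delta_{\mathsf L_\rho}(h)$ for all $h\in\mathcal H$.*

*Proof.* Let $p(x)=\max_y\mathbb P(y\mid x)$. Then
$$
1-p(x)\le C_{0\text{-}1}(x)\le C_{\mathsf L_\rho}(x)\le1-p(x).
$$
The last inequality uses a hypothesis with zero margin loss at a most likely label. So the two infima coincide, and the claim follows because $\mathsf L_\rho$ dominates the zero-one loss. ∎

The assumption holds if $\{h(x):h\in\mathcal H\}=\mathbb R$ for all $x$ in the binary setting. It holds in the multi-class setting if $\{h(x,\cdot):h\in\mathcal H\}=\mathbb R^c$ for all $x$.

It is not enough that each score separately ranges over $\mathbb R$. Take a single input, two labels with probabilities $2/3$ and $1/3$, and $\rho_1=\rho_2=1$. Let $\mathcal H$ consist of the score vectors $(a+\frac14,\,a)$ and $(a,\,a+1)$ for $a\in\mathbb R$. Vectors of the first kind have error $1/3$ and expected margin loss $5/6$. Vectors of the second kind have error $2/3$ and expected margin loss $2/3$. For the second kind, $\Delta_{0\text{-}1}=1/3$ while $\Delta_{\mathsf L_\rho}=0$.
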